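# HOW MANY PATHS DETERMINE THE KERNELS OF SUPERPOSED LÉVY DRIVEN STOCHASTIC CONVOLUTIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums $X(t)=\sum_{k=1}^d\int_0^t a_k(t-s)dZ_k(s)$, where the $Z_k$ are independent Lévy processes of unknown laws, with infinite Lévy measures and no Gaussian part. The kernels are square integrable, pairwise non-proportional and not identically zero near the origin. We prove that $2d$ independent paths, observed continuously on a fixed interval $[0,T]$, determine the kernels exactly on $[0,T]$, up to order and scale. Among noises of finite variation, $d+1$ paths suffice. These two numbers are minimal for, respectively, sure and almost sure uniqueness of the kernels fitting the data. No estimator based on one path is exact for all kernels, although the laws of one path for different kernels (up to order and scale) are mutually singular. The main tool is an algebraic independence theorem for jump noises.

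**Mathematics Subject Classification:** 60G51, 62M09, 62G05, 60G30, 44A40.

**Keywords and phrases:** Algebraic independence. Blind deconvolution. Exact recovery. Lévy processes. Stochastic convolution.

## 1. Introduction

This paper is about the superposition of $d$ stochastic convolutions,

$$X(t)=\sum_{k=1}^d\int_0^t a_k(t-s)dZ_k(s), \tag{1}$$

driven by independent pure-jump Lévy processes. The data are $N$ i.i.d. copies of $X$ on a fixed interval $[0,T]$, and the unknowns of interest are the kernels.

For $d=1$, Comte and Genon-Catalot (2021b) estimate $a_1^2$ from such data, as they did for Brownian noise in (2021a). They start from the variance of $X(t)$, and their risk bounds balance a bias against a term which decreases with $N$. For $d\ge2$ and unit-variance noises, the variance of $X(t)$ only gives $\sum_k a_k^2$. Even the whole covariance is unchanged by a rotation of $(a_1,\dots,a_d)$. We ask whether the kernels can be separated nonetheless, and whether $N$ has to grow at all.

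When the jumps are dense and no kernel vanishes near $0$, we show that $2d$ paths give every kernel without error, up to order and scale. One cannot do this by reading off an isolated pulse. The responses to infinitely many jumps overlap, and a kernel may be unbounded on every interval, or so smooth and flat at $0$ that $X$ is $C^\infty$.

Most work on these processes is asymptotic, see Brockwell *et al.* (2013) and Belomestny *et al.* (2019). Zhao (2026, Section 20.8) has an exact statement of another kind, which recovers the jump history for a fractional kernel and finite activity. Changes of measure are studied by Hitsuda (1968) in the Gaussian case and by Basse-O'Connor *et al.* (2018) in the Lévy case.

The closest results that we know come from discrete blind deconvolution. The cross-relation of Xu *et al.* (1995) identifies two coprime finite sequences from their convolutions with a common unknown one, see also Mulleti *et al.* (2020). This is the analogue of our case $d=1$, $N=2$. Sums of convolutions are treated under subspace constraints by Ling and Strohmer (2015) and for short kernels by Lau *et al.* (2019). The distinction between uniform and generic identifiability, which appears below as $2d$ versus $d+1$, is familiar there (Li *et al.* (2015)). Those problems are finite dimensional. In ours, the noises have no first jump and only an initial piece of each convolution is seen.

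Section 2 gives the assumptions. Section 3 contains the recovery theorems, their statistical consequences and the algebraic independence theorem on which they rest. Section 4 shows what fails with fewer paths or with a Brownian component. Section 5 lists open points. Proofs are in Section 6, and Section 7 collects classical tools.

## 2. Superposed Lévy driven moving averages

We use the following assumptions.

[H1] $Z_1,\dots,Z_d$ are independent Lévy processes without Gaussian part, and each Lévy measure $\nu_k$ has infinite mass.

[H2] The $a_k$ belong to $\mathbb L^2([0,T])$, no two are proportional, and none vanishes a.e. on an interval $[0,\varepsilon]$.

[H3] $\int_{|x|\le1}|x|\nu_k(dx)<+\infty$ for every $k$.

No moment is required, and [H3] is only assumed where stated. Let $Z=(Z_{ik})$ be the $N\times d$ matrix of noises driving the observed paths $X_1,\dots,X_N$. By the stochastic Fubini theorem, the primitives $Y_i=\int_0^\cdot X_i$ satisfy

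$$Y=Z*a\ \text{ on }[0,T],\qquad (z*a)_i(t):=\sum_k\int_0^t a_k(t-s)z_{ik}(s)ds .$$

We write $b\sim a$ if $b$ is obtained from $a=(a_1,\dots,a_d)$ by permuting the kernels and multiplying them by nonzero constants. This ambiguity is unavoidable, since the laws of the noises are unknown.

A *path* is a càdlàg function $z$ on $[0,T]$ with $z(0)=0$, extended by $0$ on the left and by $z(T)$ on the right. Set

$$J_\varepsilon z(t)=\sum_{s\le t}\Delta z(s)\mathbf 1_{|\Delta z(s)|>\varepsilon},\qquad Q(z)^2=\limsup_n\,2^n\int_{\mathbb R}|z(t+2^{-n})-z(t)|^2dt .$$

The seminorm $Q$ is a variant of the regularized quadratic variation of Russo and Vallois (1995).

**Definition 1.** A finite family of paths is *admissible* if:

- (A1) each member satisfies $\sum_t\Delta z(t)^2<\infty$ and, as $\varepsilon\to0$,
$$Q(z-J_\varepsilon z)\to0,\qquad \inf_{\gamma\in\mathbb R}\sup_{t\in[0,T]}|z(t)-J_\varepsilon z(t)-\gamma t|\to0;$$
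- (A2) the jump times of each member accumulate at $0$;
- (A3) no two members jump together, and the set of all jump times is linearly independent over $\mathbb Q$.

It has *finite variation* if moreover $\sum_t|\Delta z(t)|<\infty$ for each member.

**Lemma 1.** *The admissible matrices of a given size form a Borel set for the Skorokhod topology, and so do those of finite variation. Under* [H1], *$Z$ is a.s. admissible. Under* [H1] *and* [H3], *it a.s. has finite variation.*

## 3. Exact recovery of the kernels

### 3.1. Recovery from $2d$ paths

**Theorem 1.** *Let $N\ge2\max(d,d')$, and let $z$ and $w$ be admissible matrices of sizes $N\times d$ and $N\times d'$. Let $a$ satisfy* [H2] *and let $b_1,\dots,b_{d'}\in\mathbb L^2([0,T])$ be arbitrary. If*
$$z*a=w*b\quad\text{on }[0,T],$$
*then every $a_k$ is a constant multiple of some $b_l$. In particular, $b\sim a$ if $d'=d$.*

This statement is deterministic. The matrices $z$ and $w$ may be related in any way, and $a$ may depend on both.

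### 3.2. Recovery from $d+1$ paths

When the kernels are fixed before the noise is drawn, fewer paths are needed.

**Theorem 2.** *Assume* [H1]–[H3] *and $N\ge d+1$. Almost surely, the following holds: if $w$ is an admissible $N\times d$ matrix of finite variation, $b\in\mathbb L^2([0,T])^d$ and $w*b=Z*a$ on $[0,T]$, then $b\sim a$.*

### 3.3. Statistical consequences

Define $\widehat a$ by solving $w*\widehat a=Y$ with $w$ admissible, and of finite variation in the setting of Theorem 2. This uses no knowledge of the laws of the noises.

**Corollary 1.** *The estimator $\widehat a$ can be chosen universally measurable. We have $\mathbb P(\widehat a\sim a)=1$ under* [H1]–[H2] *if $N\ge 2d$, and under* [H1]–[H3] *if $N\ge d+1$.*

**Corollary 2.** *Consider two models* (1) *satisfying* [H1]–[H2], *possibly with different numbers of terms and different noises. If their sets of lines $\{\mathbb Ra_k\}$ differ, the laws of a single path on $[0,T]$ are mutually singular.*

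**Remark 1.** In the setting of Corollary 1, suppose also that $\mathbb EZ_k(1)=0$, $\mathbb EZ_k^2(1)=1$, $\int x^4\nu_k(dx)<\infty$ and $a_k\in\mathbb L^4$. Then $g=\sum_ka_k^2$ lies in $S=\mathrm{span}(\widehat a_k^{\,2})$, an a.s. deterministic space, so the projection method can be run without bias. Let $\widehat g\in S$ have the primitive closest in $\mathbb L^2([0,T])$ to $N^{-1}\sum_iX_i^2$. As $\mathbb EX^2(t)=\int_0^tg$ and $\mathbb EX^4(t)$ is nondecreasing,

$$\mathbb E\|\widehat g-g\|^2\le c(a)\,\frac{T\,\mathbb EX^4(T)}N,\qquad c(a)=\sup_{h\in S\setminus\{0\}}\frac{\|h\|^2}{\|\int_0^\cdot h\|^2}<\infty .$$

**Remark 2.** Approximate observations give consistency with $N$ fixed. In the setting of Corollary 1, suppose that the laws of the noises are known and that $a$ lies in a known increasing union of compact sets $\mathcal A_m\subset\mathbb L^2([0,T])^d$. Suppose that we observe $Y^{(n)}$ with $\|Y^{(n)}-Y\|_\infty\le\varepsilon_n$, for known $\varepsilon_n\to0$.

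Take increasing compact sets $\mathcal K_m$ of admissible matrices (of finite variation for Theorem 2) whose union has probability one. Choose $(w_n,b_n)\in\mathcal K_m\times\mathcal A_m$ with $\|w_n*b_n-Y^{(n)}\|_\infty\le\varepsilon_n$ and $m$ minimal. The true pair is eligible, so the sequence stays in a compact set. Every limit point solves $w*b=Y$, hence a.s. satisfies $b\sim a$.

### 3.4. Algebraic independence of jump noises

Call $\Lambda\subset(0,\infty)$ *thin* if it is covered by finitely many translates of countable $\mathbb Q$-independent sets. Square summable functions on a thin set can be multiplied by discrete convolution any number of times (Section 7.2). For any function or distribution $f$, set $\ell(f)=\inf\operatorname{supp}f$, with $\ell(0)=+\infty$.

**Theorem 3.** *Let $\Lambda$ be thin and $f=(f_1,\dots,f_q)\in\ell^2(\Lambda;\mathbb R^q)$. If $\ell(v\cdot f)=0$ for every nonzero $v\in\mathbb R^q$, then $\ell(F(f))=0$ for every nonzero real polynomial $F$, products being convolutions.*

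Thus, near the origin, linear independence implies algebraic independence. This replaces the coprimality condition of the discrete theory. The set $\Lambda$ need not be independent, which allows arbitrary rational relations between the true and the competing jump times.

## 4. Limits of exact recovery

The numbers of paths in Theorems 1 and 2 cannot be lowered.

**Proposition 1.** *(i) If $N\le2d-1$, there are admissible $N\times d$ matrices $z,w$ of finite variation, and $C^\infty$ kernels $a\not\sim b$ satisfying* [H2], *such that $z*a=w*b$.*

*(ii) If $N\le d$, there are $C^\infty$ kernels $a$ satisfying* [H2] *and an admissible matrix $w$ of finite variation such that, under* [H1], *a.s. $Z*a=w*b$ for some $b\not\sim a$.*

For one path, the obstruction applies to every estimator.

**Proposition 2.** *Fix $d\ge1$ and noises satisfying* [H1]. *For every universally measurable estimator $\widehat a$ based on one path, $\inf_a\mathbb P_a(\widehat a\sim a)=0$, where $a$ ranges over the $C^\infty$ kernels satisfying* [H2].

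With Corollary 2, this gives pairwise singular laws without a perfect statistic, a phenomenon studied abstractly by Mauldin *et al.* (1983). For $d=1$, exact estimation requires precisely two paths.

**Proposition 3.** *If a nondegenerate independent Brownian motion is added to $Z_1$, then for no $N$ is there an estimator with $\mathbb P_a(\widehat a\sim a)=1$ for all $a$ satisfying* [H2].

The infinite mass in [H1] cannot simply be dropped either. With driftless compound Poisson noises, all $N$ paths vanish with positive probability.

## 5. Concluding remarks

Under [H1]–[H2], the shapes of the kernels are known after finitely many paths. A Brownian component destroys this property, however small it is.

Three points are left open. First, we do not know whether Theorem 2 holds without finite variation. Its proof uses this assumption only in Step 1 of the proof of Lemma 3. Second, Proposition 1 concerns uniqueness among admissible decompositions, and does not exclude an exact estimator of another kind for $2\le N\le d$. Third, Remark 2 provides neither a rate nor a practical algorithm.

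## 6. Proofs

### 6.1. Proof of Lemma 1

Jump times and sizes can be enumerated by Borel maps, and rational $\varepsilon$ suffice in (A1). This gives the Borel property.

Let $Z$ denote one entry. By the Lévy–Itô decomposition (Sato (1999), Theorem 19.2), $Z-J_\varepsilon Z$ is a linear function plus the compensated sum $L=L_\varepsilon$ of the jumps of size at most $\varepsilon$, and $L_\varepsilon\to0$ uniformly on $[0,T]$ a.s. With $L$ stopped at $T$,

$$\frac1h\int_{\mathbb R}(L(t+h)-L(t))^2dt=\sum_t\Delta L(t)^2+2\int_0^T\!\!\int_{(0,t)}\Big(1-\frac{t-s}h\Big)_+dL(s)dL(t).$$

The last term has second moment $O(h)$, so it tends to $0$ a.s. along $h=2^{-n}$. Hence $Q(Z-J_\varepsilon Z)^2=\sum_t\Delta Z(t)^2\mathbf 1_{|\Delta Z(t)|\le\varepsilon}$, and (A1) follows.

Infinite mass gives (A2). Given the numbers of jumps larger than $\varepsilon$, their times are i.i.d. uniform. Every nontrivial rational combination of them therefore has an atomless law, which gives (A3). Finally, [H3] makes the jumps summable. □

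The same argument shows that $Z$ and any fixed admissible family a.s. form an admissible family together. It also shows that, for fixed $r\neq0$, a.s. no two jump times of $Z$ differ by $r$.

### 6.2. Proof of Theorem 3

Suppose that $F\ne0$ has minimal degree among the polynomials with $\ell(F(f))>0$, and let $F(f)=0$ on $[0,\tau)$, $\tau>0$. Then $F$ is not constant. After a linear change of variables, and deletion of those on which $F$ does not depend, we have $\partial_vF\ne0$ for all $v\neq0$. By minimality,

$$\ell(\partial_vF(f))=0\qquad(v\ne0). \tag{2}$$

*Step 1: cosets with few points.* As $\Lambda$ is thin, there is an integer $m$ such that $|\Lambda\cap V|\le m\dim V$ for every finite dimensional $\mathbb Q$-subspace $V\subset\mathbb R$. Enumerate $\Lambda$. Among the $V$ containing its first $n$ points, let $V_n$ minimize the nonnegative integer $m\dim V-|\Lambda\cap V|$. Every coset $K\ne V_n$ of $V_n$ contains at most $m$ points of $\Lambda$, since otherwise the span of $V_n\cup K$ would do better.

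*Step 2: linearization.* Put $p_n=f\mathbf 1_{V_n}$, $h_n=f-p_n$ and $h_n^-=h_n\mathbf 1_{(0,\tau/2)}$. Then $\|h_n\|_2\to0$, and $h_n^-\neq0$ because $p_n$ has finite support. Write

$$F(f)=F(p_n)+\sum_{s\in\Lambda\setminus V_n}\delta_s*\partial_{f(s)}F(p_n)+R_n,$$

where each term of $R_n$ has at least two factors from $h_n$. On $[0,\tau)$, at least one of these must come from $h_n^-$. By (9), $\|R_n\mathbf 1_{[0,\tau)}\|_2\le C\|h_n\|_2\|h_n^-\|_2$.

Now $F(p_n)$ and $\partial_vF(p_n)$ are supported by $V_n$. Splitting the squared norms over the other cosets, we find a coset $K_n\neq V_n$ with $h_n^-\mathbf 1_{K_n}\ne0$ and

$$\Big\|\mathbf 1_{[0,\tau)}\sum_{s\in\Lambda\cap K_n}\delta_s*\partial_{f(s)}F(p_n)\Big\|_2\le C\|h_n\|_2\,\|h_n^-\mathbf 1_{K_n}\|_2. \tag{3}$$

*Step 3: passage to the limit.* Cut $[\tau/2,\tau)$ into $m+1$ intervals of equal length $\kappa$. One of them, $[\sigma,\sigma+\kappa)$, misses $\Lambda\cap K_n$. Let $s_1^n<\dots<s_p^n$ be the points of $\Lambda\cap K_n$ below $\sigma$. Along a subsequence:

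- $\sigma$ and $p$ are constant;
- $f(s_j^n)/\max_i|f(s_i^n)|\to v_j$, and the $v_j$ are not all zero;
- each difference $s_j^n-s_i^n$ is either constant or injective in $n$.

Put $C_i=\partial_{v_i}F(f)\in\ell^2$, and let $j$ be the first index with $v_j\ne0$. By (9), $\nabla F(p_n)\to\nabla F(f)$ in $\ell^2$. Evaluating the function in (3) at $s_j^n+u$ therefore gives

$$\sum_{i\ge j}C_i(s_j^n-s_i^n+u)\to0\qquad(0\le u<\kappa).$$

A term with an injective difference tends to $0$, because $C_i\in\ell^2$. A term with $i>j$ and a constant difference vanishes for $u<s_i^n-s_j^n$. Hence $C_j(u)=0$ for all small $u\ge0$, contradicting (2). □

### 6.3. Proof of Theorem 1

We work in a convolution field, following Mikusiński (1959). We exploit algebraic independence through derivations, an idea familiar from Ax (1971).

Let $\mathbb K$ be the fraction field of the convolution ring of compactly supported real distributions on $\mathbb R$, with the valuation $\ell$ (Section 7.1). Products are now convolutions, and kernels are extended by zero. Let $\mathcal O=\{\ell\ge0\}$. Its units are the elements with $\ell=0$. The *residue* of $U\in\mathcal O$ is its class in the field $\mathcal O/\{\ell>0\}$. We write

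$$U\equiv U'\iff\ell(U-U')\ge T .$$

Let $\mathcal P$ be the ring of finite real combinations of Dirac masses, and $\iota=\mathbf 1_{[0,1]}$. For a function $y$, write $\dot y$ for its distributional derivative and $y^\sigma=y(\cdot\wedge\sigma)$. Given finitely many admissible families, $\mathcal V$ is the real span of all translates of their members. The next three lemmas are proved in Section 6.5.

**Lemma 2.** *Let $y_1,\dots,y_q\in\mathcal V$, and let $x_j$ be the derivative of $y_j-y_j^0$. If the germs at $0+$ of the $\Delta y_j$ are linearly independent, then the residues of $x_1,\dots,x_q,\iota$ are algebraically independent over $\mathbb R$. This applies in particular to the members of one admissible family.*

The next lemma says that we may differentiate with respect to the size of one jump, and that at most one entry of each other family moves with it.

**Lemma 3.** *Suppose that there are two families, or that all have finite variation. There is a field $\mathbb K_0$ with $\mathcal P\subset\mathbb K_0\subset\mathbb K$, containing for each member $z$ an element $z^\sharp\equiv\dot z$, with the following property. For each member $z$, there is a derivation $D$ of $\mathbb K_0$ such that $D\mathcal P=0$, $\ell(DU)\ge\ell(U)$ for all $U$, and:*

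*(a) $Dz^\sharp\equiv\xi$ for a real $\xi\ne0$, and $Dy^\sharp\equiv0$ for the other members $y$ of the same family;*

*(b) in any other family, $Dy^\sharp\equiv0$ for all members but at most one, for which $Dy^\sharp\equiv\xi'\delta_r$ with $\xi'\in\mathbb R$ and $r\ge0$. This exception requires that infinitely many jump times of $z$, shifted by $r$, be jump times of that family.*

**Lemma 4.** *Let $M$ be a matrix over $\mathcal O_0=\mathcal O\cap\mathbb K_0$ with at least as many rows as columns. Let $v$ be a vector over $\mathcal O$ with a unit coordinate and $Mv\equiv0$.*

*(i) There is a row vector $\lambda$ over $\mathcal O_0$ with a unit coordinate and $\lambda M\equiv0$.*

*(ii) For each $D$ of Lemma 3, there is a vector $v'$ over $\mathcal O$ with $(DM)v+Mv'\equiv0$. Consequently $\lambda(DM)v\equiv0$.*

We now prove the theorem. Take $M=(z^\sharp\,|\,-w^\sharp)$ and $v=(a,b)$. Then $Mv\equiv0$, and each $a_k$ is a unit by [H2]. Let $\mathbf e_i$ be the canonical basis of $\mathcal O^N$. For each entry $(i,k)$ of $M$, Lemma 3 gives a derivation $D_{ik}$ and a *partner* entry $(j,l)$ in the other block such that

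$$(D_{ik}M)v\equiv\xi v_k\mathbf e_i+\xi'\delta_rv_l\mathbf e_j,\qquad\xi\ne0,\ r\ge0. \tag{4}$$

Here $\xi,\xi',r$ depend on $(i,k)$. If the exception in (b) does not occur, we take $\xi'=0$ and $j=i$.

*Step 1: multiplicative relations.* Take $\lambda$ from Lemma 4. Let $I\neq\emptyset$ and $K$ be the sets of unit coordinates of $\lambda$ and $v$. For $(i,k)\in I\times K$, multiply (4) by $\lambda$. The result is $\equiv 0$ and its first term is a unit, so the second is a unit too. Thus $r=0$, $\xi'\ne0$, $(j,l)\in I\times K$ and

$$\xi\lambda_iv_k+\xi'\lambda_jv_l\equiv0. \tag{5}$$

*Step 2: the vectors (4) lie, modulo $\equiv$, in a module with $d'-1$ generators.* Let $\mathcal U$ be the space of $u\in\mathbb Q^K$ for which some $\mu\in\mathbb Q^I$ satisfies

$$\mu_i+u_k=\mu_j+u_l\quad\text{for all }(i,k)\in I\times K\text{ with partner }(j,l). \tag{6}$$

Suppose that $u\in\mathcal U$ vanishes on the second block. For $k\le d$, the finite set $\{\mu_i:i\in I\}$ is then stable under adding $u_k$, so $u_k=0$. Hence $\dim\mathcal U\le|K|-d$, and the $\mathcal O$-module

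$$\mathcal W=\{x\in\mathcal O^{d+d'}:(x_k/v_k)_{k\in K}\in\mathcal U\otimes\mathcal O\}$$

is generated by $(|K|-d)+(d+d'-|K|)=d'$ vectors. Constant vectors belong to $\mathcal U$, so $v\in\mathcal W$. Having a unit coordinate, $v$ can replace one of the generators. As $Mv\equiv0$, the module $M\mathcal W$ has $d'-1$ generators modulo $\equiv$.

Let $D$ be any of the $D_{ik}$. Append the relations (5) to $M$ as new rows, and apply Lemma 4(ii) to the enlarged matrix. We obtain $v'$ with $(DM)v\equiv-Mv'$. By the new rows and (5), the elements $\mu_i=D\lambda_i/\lambda_i$ and $u_k=v_k'/v_k$ satisfy (6) modulo $\equiv$. This system has rational coefficients and $\mathcal O/\!\equiv$ is a $\mathbb Q$-vector space, so its solutions are combinations of rational ones. Thus $v'$ is congruent to an element of $\mathcal W$, as required.

*Step 3: counting.* Suppose that $a_k$ is a multiple of no $b_l$. For $i=1,\dots,N$, let $\mathbf g_i$ be the right side of (4) for the entry $(i,k)$, and $j(i)$ the row of its partner. If $j(i)\ne i$, the $i$-th coordinate of $\mathbf g_i$ is a unit. If $j(i)=i$, this coordinate is $\not\equiv0$: it is a unit when $r>0$, and our supposition applies when $r=0$.

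Remove one point from each cycle of length at least two of the map $j$. The remaining set $I'$ has at least $N/2\ge d'$ elements. By Step 2, there is a relation $\sum_{i\in I'}c_i\mathbf g_i\equiv0$ with all $c_i\in\mathcal O$ and some $c_i=1$. Indeed, the coefficient vectors on the $d'-1$ generators are dependent over $\mathbb K$, and we divide a dependence by a coefficient of least valuation.

Suppose that $c_i\not\equiv0$ and $j(i)\ne i$. The $i$-th coordinate of the relation yields $i'\in I'\setminus\{i\}$ with $j(i')=i$ and $c_{i'}\not\equiv0$. Repeating this produces a cycle of length at least two in $I'$, which is impossible. So $c_i\equiv0$ whenever $j(i)\neq i$. When $j(i)=i$, the $i$-th coordinate now shows that $c_i$ is not a unit. Thus no $c_i$ equals $1$, a contradiction. □

### 6.4. Proof of Theorem 2

We may take $N=d+1$. Let $E$ be the set of admissible matrices $z$ of finite variation for which the conclusion fails. It is analytic. Suppose that $\mathbb P(Z\in E)>0$, and choose a counterexample $(w,b)$ measurably in $z\in E$ (Section 7.4).

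Draw $d$ independent copies $(z^\alpha,w^\alpha,b^\alpha)$, with $z^\alpha$ distributed as $Z$ given $E$. By independence and the end of Section 6.1, a.s. no difference of two distinct jump times of $z^\alpha$ is a difference of jump times of $z^\beta$ or of $w^\beta$, for $\beta\neq\alpha$. Fix such an outcome and apply Lemma 3 to these $2d$ families.

The equations $z^\alpha*a=w^\alpha*b^\alpha$ give a system $Mv\equiv0$ with $v=(a,b^1,\dots,b^d)$. It has $d(d+1)$ rows and $d+d^2$ columns, so Lemma 4 applies. Choose a copy $\alpha$ in whose rows $\lambda$ has a unit coordinate. Drop the index $\alpha$, and write $\lambda_1,\dots,\lambda_{d+1}$ for the coordinates in these rows.

The columns of $b$ give $\sum_i\lambda_i\dot w_{il}\equiv0$ for all $l$. By Lemma 2, the residues of the $\dot w_{il}$ form a $(d+1)\times d$ matrix of independent indeterminates. The residues of the $\lambda_i$ are therefore proportional to its signed maximal minors $m_i$, where $m_i$ omits row $i$. In particular, every $\lambda_i$ is a unit.

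Let $a_k$ be a multiple of no $b_l$. By Lemma 3(b) and our choice of outcome, the derivation attached to $z_{ik}$ is $\equiv0$ on all other copies. Hence Lemma 4(ii) gives, as in (5),

$$\xi\lambda_ia_k+\xi'\lambda_{j(i)}b_{l(i)}\equiv0,\qquad \xi\xi'\neq0,$$

and necessarily $j(i)\ne i$. There are $d+1$ rows and $d$ columns, so $l(i)=l(i')$ for some $i\ne i'$. Then $m_i/m_{j(i)}$ is a real multiple of $m_{i'}/m_{j(i')}$. In the variables of row $i$, the first quotient is homogeneous of degree $-1$ and the second of degree $0$ or $1$. This is a contradiction. □

### 6.5. Proofs of Lemmas 2, 3 and 4

**Proof of Lemma 2.** Let $F(x,\iota)$ have residue zero, with $F\ne0$, say $\ell(F(x,\iota))\ge\tau>0$. Dividing by a power of the unit $\iota$, we may assume that $F(\cdot,0)\ne0$. The function $f=\Delta y\,\mathbf 1_{(0,\infty)}$ has thin support. We show that $G=F(f,0)$ satisfies $\ell(G)\ge\tau$, which contradicts Theorem 3.

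In the expression of $y_j$, replace every member $z$ by $J_\varepsilon z$. Let $p_j^\varepsilon\in\mathcal P$ be the derivative of the result, restricted to $(0,\infty)$. Then $p^\varepsilon\to f$ in $\ell^2$, with supports in a fixed thin set.

We use the means $\mathsf M_\beta^\theta$ of Section 7.3. Right continuity gives $Q(y^\sigma)\le Q(y)$. Writing $\mathcal LU(\zeta)=\langle U,e^{-\zeta\cdot}\rangle$, Plancherel's formula reads

$$\frac1h\int|y(t+h)-y(t)|^2dt=\frac h{2\pi}\int|\mathcal L\dot y(i\omega)|^2\Big(\frac{\sin(\omega h/2)}{\omega h/2}\Big)^2d\omega,$$

so $\mathsf M_0^2(\dot y)\le CQ(y)^2$. By (A1), $\mathsf M_0^2(x_j-p_j^\varepsilon)\to0$. Also $\mathsf M_0^2(\iota)=0$, and $\mathsf M_0^2(p_j^\varepsilon)=\|p_j^\varepsilon\|_2^2$ is bounded.

Take $\theta=1/(2+\deg F)$. The bound $|F(u)-F(u')|\le C|u-u'|(1+|u|+|u'|)^{\deg F}$ and the Cauchy–Schwarz inequality give

$$\mathsf M_0^\theta\big(F(x,\iota)-F(p^\varepsilon,0)\big)\to0 .$$

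Since $\mathsf M_\beta^\theta$ is subadditive, $\mathsf M_0^\theta(F(x,\iota))<\infty$. Apply (11) to $F(x,\iota)$ and to the difference above. For $\beta>0$ we obtain $\limsup_\varepsilon\mathsf M_\beta^\theta(F(p^\varepsilon,0))\le Ce^{-\beta\tau\theta}$.

Put $G_\beta(u)=e^{-\beta u}G(u)$. By (9) and (10), it follows that $\|G_\beta\|_{L^\theta(\mathbb B)}\le Ce^{-\beta\tau}$. Let $\kappa\in(0,1)$ satisfy $\kappa/\theta+(1-\kappa)/2=1$. Hölder's inequality gives

$$|G(u)|e^{-\beta u}\le\|G_\beta\|_{L^1}\le\|G_\beta\|_{L^\theta}^\kappa\|G_\beta\|_{L^2}^{1-\kappa}\le Ce^{-\beta(\kappa\tau+(1-\kappa)\ell(G))}.$$

Let $\beta\to\infty$ and take the infimum over the $u$ with $G(u)\neq0$. This gives $\ell(G)\ge\tau$. □

**Proof of Lemma 3.**

*Step 1: each $y\in\mathcal V$ is piecewise affine on its intervals without jumps, with break points in a finite set depending only on $y$.* In the finite variation case, (A1) shows that each member is the sum of its jumps and of a linear function on $[0,T]$. The claim follows.

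For two families, write $y=y_1-y_2$ accordingly. We have $y_1=\sum_\alpha c_\alpha z_\alpha(\cdot-r_\alpha)$, with distinct pairs $(z_\alpha,r_\alpha)$ and $c_\alpha\neq0$. By (A3), two of these terms share at most one jump time. Hence, for small $\varepsilon$,

$$J_\varepsilon y_1=\sum_\alpha c_\alpha\,(J_{\varepsilon/|c_\alpha|}z_\alpha)(\cdot-r_\alpha),$$

and similarly for $y_2$. On an interval where $y$ does not jump, $J_\varepsilon y_1-J_\varepsilon y_2$ is constant. By (A1), $y$ is there a uniform limit of piecewise affine functions with fixed break points, which proves the claim.

*Step 2: a ring of coefficients.* Let $\mathcal S$ consist of the compactly supported distributions of which some derivative has well-ordered support. It is a ring containing $\mathcal P$ (Section 7.1). The first point of a well-ordered set is isolated, and a distribution supported at $0$ is a polynomial in $\dot\delta_0$. Moreover $\dot\delta_0\,\iota=\delta_0-\delta_1$. So, for nonzero $s\in\mathcal S$, the residue of $\delta_{-\ell(s)}s$ is a rational function of the residue of $\iota$.

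For $y\in\mathcal V$, let $\ell^*(y)$ be the least point at which its jump times accumulate from the right, or $+\infty$ if there is none. For finite $\sigma\le\ell^*(y)$, the jump times up to $\sigma$ contain no strictly decreasing sequence. Their closure is thus well ordered, and Step 1 shows that

$$\text{the derivative of }y^\sigma\text{ belongs to }\mathcal S\qquad(\sigma\le\ell^*(y)). \tag{7}$$

*Step 3: the field.* Suppose that $y_1,\dots,y_q\in\mathcal V$ satisfy $\ell^*(y_j)\ge0$ and that the germs of the $\Delta y_j$ at $0+$ are linearly independent. Then the $y_j$ are independent over $\mathcal P$, as one sees from the germ at the smallest shift occurring in a relation. As $\mathcal V$ is a finitely generated module over the integral domain $\mathcal P$, the number $q$ is bounded. Take it maximal, and define $x_j$ as in Lemma 2.

By Lemma 2 and Step 2, $\ell(\sum_\alpha s_\alpha x^\alpha)=\min_\alpha\ell(s_\alpha)$ for every polynomial in $x$ with coefficients in $\mathcal S$. Thus $\mathcal S[x]$ is a polynomial ring. Let $\mathbb K_0$ be its fraction field. For $\psi_j\in\mathcal P\cap\mathcal O$, the derivation $D=\sum_j\psi_j\partial/\partial x_j$ vanishes on $\mathcal S$. It satisfies $\ell(DU)\ge\ell(U)$ on $\mathcal S[x]$, hence on $\mathbb K_0$ by the quotient rule.

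*Step 4: following a sequence of jumps.* Let $t_n$ decrease strictly to $0$, and let $A$ be the set of jump times of one family. If $t_n+r\in A$ infinitely often for some $r$, pass to that subsequence. By (A3), any other $r$ then works for at most one $n$. After doing this for each family, we call the sequence *prepared*.

For a prepared sequence and $y\in\mathcal V$, the set

$$R(y)=\{r:\Delta y(t_n+r)\ne0\text{ infinitely often}\}$$

is finite and contained in $[\ell^*(y),\infty)$. Put $\varphi_n(y)=\sum_{r\in R(y)}\Delta y(t_n+r)\delta_r$. Any given $\mathcal P$-linear relation in $\mathcal V$ is preserved by $\varphi_n$ for all large $n$.

*Step 5: expansion of the members.* Start from a member $z_0=z$. Suppose that $r_J=\ell^*(z_{J-1})<T$. By maximality of $q$, there is a nonzero $c_J\in\mathbb R^q$ such that

$$z_J=z_{J-1}-\delta_{r_J}*(c_J\cdot y)\quad\text{satisfies}\quad\ell^*(z_J)>r_J .$$

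We show that this procedure stops. By independence of the germs, there are $q$ sequences $(t_n^\alpha)_n$ decreasing to $0$ such that the matrix $(\Delta y_j(t_n^\alpha))_{\alpha,j}$ is invertible for every $n$. After a common extraction, all are prepared. Let $R\subset[0,\infty)$ be the finite union of the corresponding sets $R(z)$ and $R(y_j)$. For each $J$ and all large $n$,

$$0=\Delta z_J(r_J+t_n^\alpha)=\Delta z(r_J+t_n^\alpha)-\sum_{i\le J}c_i\cdot\Delta y(r_J-r_i+t_n^\alpha).$$

The term $i=J$ is nonzero for some $\alpha$. Hence $r_J\in R$, or $r_J\in r_i+R$ for some $i<J$. The increasing sequence $(r_J)$ thus lies in the additive semigroup generated by $R$, which has finitely many points below $T$.

We end with $z=\sum_j\phi_j*y_j+z_J$, where $\phi_j\in\mathcal P$ and $\ell^*(z_J)\ge T$. Applying (7) to $y_j^0$ and $z_J^T$, we get

$$\dot z\equiv z^\sharp:=\sum_j\phi_jx_j+s,\qquad s\in\mathcal S. \tag{8}$$

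*Step 6: the derivations.* Take a prepared sequence of jump times of the chosen member, which exists by (A2). Set $\psi_j=\varphi_n(y_j)$ for one large $n$. By (8), every member $z$ satisfies

$$Dz^\sharp=\sum_j\phi_j\varphi_n(y_j)=\varphi_n(z)-\varphi_n(z_J)\equiv\varphi_n(z).$$

In each family at most one shift $r$ occurs, and only one member jumps at $t_n+r$. In the family of the chosen member, $r=0$. This gives (a) and (b). □

**Proof of Lemma 4.** Write $M=L\Sigma R$, with $L,R$ invertible over $\mathcal O_0$ and $\Sigma$ rectangular diagonal with entries $\delta_\rho$ or $0$ (Section 7.1). Some coordinate of $Rv$, say the $j$-th, is a unit. As $\Sigma Rv\equiv0$, we have $\Sigma_{jj}\equiv0$, and the $j$-th row of $L^{-1}$ proves (i).

For (ii), put $v'=D(R^{-1})Rv$. Since $D\Sigma=0$,

$$(DM)v+Mv'=D(MR^{-1})Rv=(DL)L^{-1}Mv\equiv0.\quad\square$$

### 6.6. Proofs of Corollaries 1 and 2

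The set of $(Y,w,b)$ with $w$ admissible and $w*b=Y$ is Borel, with or without finite variation. Section 7.4 and Theorems 1 and 2 give Corollary 1.

For Corollary 2, call the kernels of the second model $b$, and take $N=2\max(d,d')$. By Theorem 1, applied in one direction or the other, the analytic sets $\{z*a\}$ and $\{w*b\}$, with $z,w$ admissible, are disjoint. They carry the laws of $N$ paths. If the laws of one path had a common nonzero minorant, so would their $N$-th powers. □

### 6.7. Proofs of Propositions 1, 2 and 3

Let $\phi$ be a $C^\infty$ function with support $[0,1]$. It is a unit, and its convolution with a distribution is smooth. All kernels below are restricted to $[0,T]$.

**Proposition 1.** By deleting rows, it is enough to treat $N=2d-1$ in (i) and $N=d$ in (ii).

(i) Take an admissible $(2d-1)\times2d$ matrix $(z\,|\,w)$ of finite variation. Let $(a,-b)$ be $\phi$ times the vector of signed maximal minors of $(\dot z\,|\,\dot w)$. Then $z*a=w*b$. By Lemma 2, the residues of these $2d$ kernels are nonzero and pairwise non-proportional.

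(ii) Fix an admissible $d\times d$ matrix $w$ of finite variation, and put

$$c=(\phi\,\iota^k)_{1\le k\le d},\qquad a=\det(\dot w)\,c,\qquad b=\operatorname{adj}(\dot w)\,\dot Z\,c .$$

Then $w*b=Z*a$, and $a$ satisfies [H2] by Lemma 2. Almost surely $(Z,w)$ is admissible, so the residues of $\iota$ and of the entries of $\dot Z,\dot w$ are independent indeterminates. In those of $\dot Z$, the residue of $b_l/\phi$ is homogeneous of degree one, while that of $a_k/\phi$ is nonzero of degree zero. So $b\not\sim a$. □

**Proposition 2.** Take $n\geq2$ independent rows $Z_{1\cdot},\dots,Z_{n\cdot}$ and define the random kernels $a_k^i=\phi\prod_{j\ne i}\dot Z_{jk}$. By Lemma 2, a.s. each $a^i$ satisfies [H2] and no two are equivalent. The path $Y=Z_{i\cdot}*a^i$ does not depend on $i$. The events $\{\widehat a(Y)\sim a^i\}$ are therefore a.s. disjoint, and one has probability at most $1/n$. As $a^i$ is independent of $Z_{i\cdot}$, Fubini's theorem gives deterministic kernels with $\mathbb P_a(\widehat a\sim a)\le1/n$. □

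**Proposition 3.** Write the first noise as $Z_1=\sigma W+L$. Replacing $a_1$ by $a_1+c\int_0^\cdot a_1$ amounts to replacing $W$ by $W+(c/\sigma)\int_0^\cdot Z_1$, while keeping $L$.

A Brownian motion plus an adapted drift with a.s. square integrable density has a law absolutely continuous with respect to Wiener measure (Liptser and Shiryaev (2001), Theorem 7.4). Apply this conditionally on $L$. The new law of one path, and hence of $N$ paths, is absolutely continuous with respect to the old one.

Since $\int_0^\cdot a_1$ is not proportional to $a_1$, for all but finitely many $c$ the new kernels satisfy [H2] and are not equivalent to $a$. An estimator which is a.s. correct for $a$ is a.s. wrong for them. □

## 7. Appendix

### 7.1. Convolution and valuations

For compactly supported distributions, $\ell(U*U')=\ell(U)+\ell(U')$ (Titchmarsh–Lions theorem, Hörmander (1990), Theorem 4.3.3). They thus form an integral domain, and $\ell$ extends to a valuation of its fraction field.

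Over a valuation ring, every matrix can be diagonalized by invertible row and column operations, taking at each step a pivot of least valuation. The sum of two well-ordered subsets of $\mathbb R$ is well ordered (Neumann (1949)).

### 7.2. Series with independent frequencies

Let $\mathbb B$ be the compact dual of the discrete group $\mathbb R$, with its Haar probability. We identify $f\in\ell^2(\mathbb R)$ with $\chi\mapsto\sum_uf(u)\chi(u)$ in $L^2(\mathbb B)$, so that convolution becomes multiplication.

For $u$ in a $\mathbb Q$-independent set, the variables $\chi(u)$ are independent and uniform on the circle. Khintchine's inequality gives $\|f\|_{L^p}\le C\|f\|_2$ for $p<\infty$ and $f$ supported by a given thin set. For such functions, Hölder's inequality yields

$$\|f_1*\dots*f_n\|_2\le C_n\prod_j\|f_j\|_2. \tag{9}$$

For finitely supported $f$ and $\theta>0$, the Kronecker–Weyl theorem gives

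$$\lim_{R\to\infty}\frac1{2R}\int_{-R}^R\Big|\sum_uf(u)e^{-i\omega u}\Big|^\theta d\omega=\int_{\mathbb B}|f|^\theta. \tag{10}$$

### 7.3. An inequality for mean values

For a compactly supported distribution $U$, set

$$\mathsf M_\beta^\theta(U)=\limsup_{R\to\infty}\frac1{2R}\int_{-R}^R|\mathcal LU(\beta+i\omega)|^\theta d\omega .$$

If $\ell(U)\ge\tau$ and $\beta,\theta>0$, then

$$\mathsf M_\beta^\theta(U)\le e^{-\beta\tau\theta}\,\mathsf M_0^\theta(U). \tag{11}$$

Indeed, $\Psi(\zeta)=e^{\tau\zeta}\mathcal LU(\zeta)$ is entire and polynomially bounded on $\Re\zeta\ge0$. So $\log|\Psi|$ is bounded there by the Poisson integral of its boundary values, and the same holds for $|\Psi|^\theta$ by Jensen's inequality.

The uniform density on $[-R,R]$, convolved with the Poisson kernel, is even, unimodal and at most $1/(2R)$. It is thus a mixture of uniform densities on intervals $[-R',R']$, in which bounded values of $R'$ contribute nothing as $R\to\infty$. This proves (11).

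### 7.4. Measurable selection

The projection of a Borel subset of a product of Polish spaces is analytic, hence universally measurable. On this projection, the set admits a universally measurable selection (Kechris (1995), Theorems 21.10 and 18.1).
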